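# The Price of a Hard Memory Limit in Multi-Turn LLM Inference: Sharp Regret of Index Eviction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PARK controller of Miao et al. (2026) frees memory by evicting the idle key–value (KV) caches with the least reuse value per unit of memory and waiting time. This index comes from a fluid model in which memory is limited only on average. We determine what it loses when the limit binds at every instant. We consider one endpoint with Poisson traffic of rate $n$, capacity proportional to $n$, continuously distributed values, proportional credit for partly retained caches, and a common return-time law. If the return hazard decreases smoothly and strictly to zero, the loss per unit time against the fluid bound is $\Theta(1)$. If the hazard is constant, the loss is $\Theta(\log n)$. If it is nondecreasing, nonconstant, bounded and Lipschitz, the loss is $\Theta(n^{1/3})$. No online policy improves on these orders. In the last two regimes we find the exact leading constant and prove that the index attains it, without any reserve or knowledge of the traffic rate. The cube-root constant is an explicit multiple of the expected maximum of Brownian motion minus a parabola.

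## 1. Introduction

An AI agent alternates between calls to a large language model (LLM) and calls to external tools. While a tool runs, the agent's KV cache sits idle in GPU memory. Keeping it avoids recomputation on the next turn, but there is rarely room to keep every cache.

Miao et al. (2026) analyze this trade-off through a fluid linear program. They summarize an idle session by its *effective waiting time*, the least expected storage time per successful reuse. Their Corollary 4.3 describes this quantity for decreasing, constant and increasing return hazards. Their controller, PARK, divides reuse value per byte by the effective waiting time and evicts the lowest scores when space is needed.

Their performance guarantee concerns a different policy, which re-solves a linear program and holds capacity in reserve. The index rule does neither, and it is not clear that it handles fluctuations well. If a burst of traffic evicts a cache whose return is approaching, the time already spent storing that cache is wasted. This leads to our question.

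> *How much of the fluid value must be lost when memory is limited at every instant, and does eviction by the retention index lose any more than that?*

We answer it for the single-endpoint model of Section 3, under Assumptions 3.1 and 3.2.

- **Three hazard regimes give three rates.** The optimal loss is $\Theta(1)$, $\Theta(\log n)$ and $\Theta(n^{1/3})$ for decreasing, constant and increasing hazards, respectively. The lower bounds cover all online policies, including those that use every cache's age and evict at arbitrary times.

- **The index attains the optimal loss.** It has the optimal order in all three regimes and the optimal leading constant in the last two. Reserves and reoptimization cannot improve these terms.

- **More regular return times can be worse.** Exponential and Erlang return times with equal means have the same fluid value. At large scale, the best achievable reward is lower under the Erlang law, by order $n^{1/3}$.

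- **Stability is proved.** Asymptotic analyses of index policies commonly assume a global attractor. We derive the stability we need by induction on the memory capacity.

Section 2 discusses earlier work. Sections 3 and 4 give the model and its fluid approximation, Section 5 states the main theorem, and Section 6 concludes. The electronic companion contains the proofs.

## 2. Related Literature

Three lines of research are closest to this paper.

**Cache retention.** Miao et al. (2026) prove an $O(\sqrt{n\log n})$ shortfall for their buffer-reserve policy. Their finite-horizon model includes routing and computation, so our theorem does not subsume theirs. Ferragut et al. (2016) relate optimal cache timers to hazard rates. Panigrahy et al. (2022) bound all causal policies by one that always holds the highest-hazard items, and Carrasco et al. (2024) find its large-scale limit. We use that bound in the decreasing regime. It allows evicted items to be reloaded for free, whereas eviction is irreversible in our model.

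**Reusable resources.** Static admission control in a loss system loses $O(\sqrt n)$ (Levi and Radovanović 2010). With finitely many classes and nondegeneracy, the optimal loss is logarithmic (Xie et al. 2025, Bray 2026). The closest result is that of Balseiro et al. (2023). For smooth reward curves they obtain $\widetilde\Theta(n^{1/3})$ among nonpreemptive policies that observe only the number of free units. Kim and Randhawa (2018) find the same exponent in queue pricing. For increasing hazards, we prove a lower bound that allows both preemption and age information, and we match it exactly with an untuned policy.

**Index policies.** The reciprocal of the effective waiting time is the Gittins index of a job in a single-server queue (Aalto et al. 2009). For restless bandits with finite state spaces, Weber and Weiss (1990), Verloop (2016) and Gast et al. (2020) prove asymptotic optimality of index policies under a global attractor condition. In place of that condition we use the inclusion property of priority-based replacement, due to Mattson et al. (1970). Our limiting random variable was studied by Daniels and Skyrme (1985), Groeneboom (1989) and Janson et al. (2010).

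## 3. Model and Decision Problem

### 3.1 Idle Caches and Return Times

An endpoint has memory $N=nG$ for idle caches and starts empty. Caches arrive at the points $t_i$ of a Poisson process of rate $n$. Cache $i$ has size $b_i\in(0,1]$ and value $v_i\in[v_{\min},v_{\max}]$ per unit of memory, where $v_{\min}>0$. Its session returns at time $t_i+T_i$. Until then the cache is *idle*, whether or not it has been evicted, and its age at time $t$ is $a_i=t-t_i$.

The triples $(b_i,v_i,T_i)$ are i.i.d., and $T$ is independent of $(b,v)$. The return time has hazard $h$ and survival function $S(a)=\exp(-\int_0^a h)$. Define
$$\Lambda(\gamma)=\mathbb E[b;\,v\ge\gamma],\qquad \beta(\gamma)=\mathbb E[b^2;\,v\ge\gamma].$$

**Assumption 3.1.** On $[v_{\min},v_{\max}]$, we have $\Lambda(\gamma)=\int_\gamma^{v_{\max}}\rho(v)\,dv$ with $\rho$ continuous and positive. Memory is scarce: $0<G<\mathbb E[b]\,\mathbb E[T]$.

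With the quadratic rebuild cost of Miao et al., a prefix of length $L$ has $b\propto L$ and $v\propto a_1+a_2L$. The density condition then holds if $L$ has a continuous positive density on a compact interval of positive lengths.

**Assumption 3.2.** One of the following holds.

- **(D)** $h$ is continuously differentiable on $[0,\infty)$, $h'<0$, and $h(a)\to0$. Sessions may never return.
- **(C)** $h$ is a positive constant.
- **(I)** $h$ is nondecreasing, nonconstant, bounded and Lipschitz.

In (C) and (I) we choose the time unit so that $\mathbb E[T]=1$.

### 3.2 Policies and Rewards

A policy chooses the resident mass $x_i(t)\in[0,b_i]$ of each idle cache, subject to $\sum_i x_i(t)\le N$ at all times. Each $x_i$ is nonincreasing and right-continuous while the cache is idle. Mass declined on arrival counts as evicted at age zero. Decisions may use sizes, values, all past arrivals and returns, and independent randomization.

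When the session returns, its resident mass is released and earns $v_i$ per unit. We call this a *hit*. Thus a partly retained cache earns proportional credit.

## 4. The Fluid Approximation and Structural Insights

### 4.1 The Fluid Program and the Retention Index

Imposing the memory limit only in expectation gives the value $n\Phi$, where
$$\Phi=\max\Big\{\mathbb E\int_0^\infty v\,h(a)S(a)\,x(b,v,a)\,da:\ \ \mathbb E\int_0^\infty S(a)\,x(b,v,a)\,da\le G\Big\}$$
and $x(b,v,\cdot)$ is nonincreasing with values in $[0,b]$. The *regret* of a policy $\pi$ is
$$\mathrm{Reg}_n(\pi)=\limsup_{t\to\infty}\Big(n\Phi-\frac1t\,\mathbb E^\pi[\text{reward by time }t]\Big).$$

In continuous time, the effective waiting time of Miao et al. is
$$d(a)=\inf_{u>0}\frac{\mathbb E[\min(T-a,u)\mid T>a]}{\mathbb P(T-a\le u\mid T>a)}.$$
A cache's *index* is $v/d(a)$. The reciprocal of the displayed ratio is a weighted average of $h$ over $[a,a+u]$. Hence $d=1/h$ in (D) and (C), while $d(a)=\mathbb E[T-a\mid T>a]$ in (I).

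In (D) and (C), the fluid objective integrates the index over the retained mass. The mean idle mass with index at least $\gamma$ is $n\mu(\gamma)$, where $\mu(\gamma)=\int_0^\infty\Lambda(\gamma/h(a))S(a)\,da$. Indices never rise, so keeping the highest-index mass is feasible and optimal. Therefore
$$\Phi=\int_0^\infty\min\{\mu(\gamma),G\}\,d\gamma, \tag{4.1}$$
and the memory price $\theta$ solves $\mu(\theta)=G$.

In (I), let $\Lambda(\theta)=G$. Since $d(0)=1$, every deadline $u$ satisfies
$$v\,\mathbb P(T\le u)-\theta\,\mathbb E\min(T,u)\le(v-\theta)^+.$$
By weak duality, it is optimal to keep exactly the caches with $v\ge\theta$ until they return. Thus, in both (C) and (I),
$$\Phi=\theta G+\mathbb E[b(v-\theta)^+]. \tag{4.2}$$

### 4.2 Where Is Value Lost?

**Proposition 4.1.** *In regime (I), let $\mathcal L(t)$ be the total of the following nonnegative charges by time $t$:*

- *$\theta$ per unit of vacant memory per unit time;*
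- *$\theta(1-d(a))+(v-\theta)^+$ per unit of mass evicted at age $a$;*
- *$(\theta-v)^+$ per unit of mass that is hit.*

*Then every policy satisfies $\mathrm{Reg}_n(\pi)=\limsup_{t\to\infty}\mathbb E\mathcal L(t)/t$.*

The term $\theta(1-d(a))$ prices wasted waiting. Its slope at age zero is
$$\sigma=\theta\,(1-h(0))\in(0,\theta].$$
So $\sigma$ is the cost per unit time of holding a young cache that is later evicted. With a constant hazard, this cost is zero.

## 5. Index Eviction: Scaling and Performance Guarantee

> **Policy IDX.** Store each arriving cache. If the resident mass exceeds $N$, evict the excess in increasing order of current index, breaking ties by arrival order.

This is PARK's eviction rule without quantization or shared prefixes. Write $\mathrm{Reg}_n^*=\inf_\pi\mathrm{Reg}_n(\pi)$, $\rho=\rho(\theta)$ and $\beta=\beta(\theta)$. For a two-sided standard Brownian motion $W$, put
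$$\mathfrak m=\mathbb E\max_{u\in\mathbb R}\big(W(u)-u^2/2\big)=0.99619\ldots$$
(Janson et al. 2010, equation (2.5)).

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, the following hold as $n\to\infty$.*

*(i) In regime (D), both $\mathrm{Reg}_n^*$ and $\mathrm{Reg}_n(\mathrm{IDX})$ are $\Theta(1)$.*

*(ii) In regime (C),*
$$\mathrm{Reg}_n^*\sim\mathrm{Reg}_n(\mathrm{IDX})\sim\frac{\beta}{2\rho}\log n.$$

*(iii) In regime (I),*
$$\mathrm{Reg}_n^*\sim\mathrm{Reg}_n(\mathrm{IDX})\sim\mathfrak m\Big(\frac{4\beta^2\sigma^2}{\rho}\Big)^{1/3}n^{1/3}.$$

If $b\equiv1$ and $N$ is an integer, IDX never splits a cache. The theorem then also holds for all-or-nothing retention.

For example, let $b\equiv1$, $G=1/2$, and let $v$ be uniform on $[1,2]$. Exponential returns lose about $\frac14\log n$. Two-stage Erlang returns with the same mean lose about $1.31\,n^{1/3}$. By (4.2), the two fluid values coincide.

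**Why a cube root appears.** Informally, a young cache with value near $\theta$ has index about $v+\sigma a$. Fix a time $s$ and consider the caches whose linearized index reaches $\theta$ by then. At time $s+u$, their mass arrives at rate about $N-n\rho\sigma u$, while returns free memory at rate about $N$. Their net inflow is therefore close to
$$\sqrt{2\beta n}\,W(u)-n\rho\sigma u^2/2,$$
whose maximum has order $n^{1/3}$. Every policy must absorb this maximum, either by leaving room for these caches or by evicting them. The index policy absorbs almost exactly this amount.

The main difficulty is to show that returns do free memory at rate close to $N$. A cohort admitted together tends to return together, so oscillations must be excluded. We show that small deviations decay. We then raise the capacity from zero in small steps, each of which changes the return rate only slightly.

## 6. Conclusion

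In the model studied here, the shape of the return hazard determines the cost of a hard memory limit. The retention index pays the least possible order of this cost in all three regimes, and the least possible leading constant in the two regimes where the cost diverges.

Our proofs do not cover nonmonotone or unbounded hazards, including lognormal and deterministic return times. They also treat traffic and the memory available to idle caches as exogenous. Extending the result to a cluster in which routing responds to evictions remains open.

---

# Electronic Companion

## EC.1. Notation and the loss identity

Constants $c,C>0$ do not depend on $n$ or on time. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-n^c)$ for large $n$. Expectations over such failure events are negligible by Cauchy–Schwarz. We use the following notation.

- $\bar h=\sup h$, and $\rho_{\min}$ is the minimum of $\rho(\cdot)$ on $[v_{\min},v_{\max}]$.
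- $V(t)=N-\sum_i x_i(t)$ is the vacant memory.
- $X_\gamma(t)$ is the resident mass with index at least $\gamma$, and $Q_\gamma=N-X_\gamma$.
- $B_\gamma(t)$ is the total size of all idle caches with index at least $\gamma$.
- $D(r,r']$ is the mass released by returns during $(r,r']$. Its compensator has rate $R(t)=\sum_i x_i(t)h(a_i)$.

We use three standard tools.

First, a martingale $M$ with $M_0=0$, jumps bounded by $C$ and $\langle M\rangle_u\le y$ satisfies $\mathbb P(\sup_{[0,u]}|M|\ge x)\le2e^{-x^2/(2y+2Cx)}$ (Freedman's inequality; Shorack and Wellner 1986, Appendix B). So if $\langle M\rangle$ grows at rate at most $Cn$, its oscillation on a fixed interval of length at most $u$ satisfies
$$\mathbb P(\operatorname{osc}M\ge nzu)\le2e^{-cnz^2u},\qquad 0<z\le C. \tag{1}$$

Second, the total size of the caches with $(t_i,b_i,v_i,T_i)$ in a fixed set is compound Poisson, with variance at most its mean. Bernstein's inequality applies to such sums and to their differences.

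Third, martingales whose jump bounds tend to zero, and whose predictable variations converge in probability to $\varsigma^2u$, converge weakly to $\varsigma W(u)$ (Ethier and Kurtz 1986, Theorem 7.1.4).

In regime (I), $d$ is nonincreasing, $1/\bar h\le d\le d(0)=1$, and $d'=hd-1$ is Lipschitz. Also $h(0)<\int hS=1$. Consequently
$$\theta(1-d(a))=\sigma a+O(a^2),\qquad c\min(a,1)\le\frac v{d(a)}-v\le Ca, \tag{2}$$
$$\frac{v}{d(a)}=v+\sigma a+O\big(a^2+a|v-\theta|\big). \tag{3}$$

**Proof of Proposition 4.1.** For one unit of mass, the conditional expectation of $v-\theta T$ is a martingale with initial value $v-\theta$. While the session is idle at age $a$, it equals $v-\theta a-\theta d(a)$. Stop it at eviction, return or time $t$, and sum over all units. The expected reward by time $t$ is then
$$nt\,\mathbb E[b(v-\theta)]+\theta\,\mathbb E\int_0^t(N-V)-\mathbb E\sum_{\text{evicted}}\big(v-\theta d(a)\big)+O(n),$$
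where the sum is weighted by mass and the $O(n)$ term accounts for units still resident. Subtracting this from $n\Phi t$ and using (4.2) gives
$$\theta\,\mathbb E\int_0^tV+nt\,\mathbb E[b(\theta-v)^+]+\mathbb E\sum_{\text{evicted}}\big(v-\theta d(a)\big)+O(n).$$
Split the middle term among evicted, hit and resident units. The result is $\mathbb E\mathcal L(t)+O(n)$. ∎

## EC.2. Increasing hazards: the lower bound

### EC.2.1. A local representation of the loss

Put $\delta=n^{-1/3}$ and $\eta=n^{-1/10}$. Define
$$s_i=t_i+\min\{(\theta-v_i)/\sigma,\ \eta\},\qquad H_s=\{i:s_i\le s\}.$$
A cache arriving after $s-\eta$ belongs to $H_s$ exactly when $v_i\ge\theta+\sigma(t_i-s)$.

Let $P_s(r)=N-\sum_{i\in H_s}x_i(r)$, and let $Z_s(r,r']$ be the mass of $H_s$ evicted during $(r,r']$. Let $F_s(r)$ be the cumulative arriving mass of $H_s$ minus its cumulative hit mass, normalized by $F_s(s)=0$. Conservation of mass gives
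$$P_s(r')+F_s(r')=P_s(r)+F_s(r)+Z_s(r,r'],\qquad r\le r'. \tag{4}$$
Since $P_s$ and $Z_s$ are nonnegative, every policy satisfies
$$Y_s(w):=P_s(s)+Z_s(s,s+w]\ \ge\ \sup_{|r-s|\le w}F_s(r). \tag{5}$$

By Fubini's theorem, $\int Y_s(w)\,ds$ equals $\int V$ plus a *weight* for each unit of mass. A unit of cache $i$ that leaves at time $r$ has weight $(\min(r,s_i)-t_i)^+$, plus $\min\{(r-s_i)^+,w\}$ if it is evicted. In particular:

- **(W1)** A unit evicted at age $a$ has weight at most $a+(v-\theta)^+/\sigma$, with equality if $r-s_i\le w$. Its weight is also at most $\eta+w$.
- **(W2)** A hit unit has weight at most $(\theta-v)^+/\sigma$, with equality if $r\ge s_i$ and $\theta-v\le\sigma\eta$.

Let $R_s=\sum_{i\in H_s}x_ih(a_i)$. Arriving mass of $H_s$ has compensator rate $n\Lambda(\theta+\sigma(r-s))$. Hence, uniformly for $|r-s|<\eta$,
$$F_s(r)=M_s(r)-(1+o(1))\frac{n\rho\sigma}2(r-s)^2+\int_s^r(N-R_s), \tag{6}$$
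where $M_s$ is a martingale minus its value at $s$. We compare the policy with the fluid rule through the vector
$$e_i(r)=x_i(r)\mathbf 1\{i\in H_s\}-b_i\mathbf 1\{v_i\ge\theta,\ i\text{ idle at }r\}.$$

**Lemma EC.1.** *Fix $U>0$. Let $s=s_n\ge n$ be deterministic or independent of the system. Suppose $\sup_{|u|\le U}\mathbb E\|e(s+\delta u)\|_1=o(n)$. Then $\delta M_s(s+\delta u)$ converges weakly on $[-U,U]$ to $\sqrt{2\beta}\,W(u)$, asymptotically independently of the history at $s-U\delta$.*

**Proof.** The predictable variation of the martingale grows at rate
$$n\beta\big(\theta+\sigma(r-s)\big)+\sum_{i\in H_s}x_i^2h(a_i).$$
The sum is within $2\bar h\|e\|_1$ of $\sum b_i^2h(a_i)$ taken over idle caches with $v_i\ge\theta$. The latter has mean $n\beta\,\mathbb P(T\le r)$ and variance $O(n)$.

After scaling, the variation therefore converges to $2\beta$ times the elapsed time, and the jumps are at most $\delta$. The martingale central limit theorem applies. It also applies conditionally on any sequence of events in the history at $s-U\delta$ with probabilities bounded below. This gives the asymptotic independence. ∎

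By Brownian scaling,
$$\mathfrak c:=\mathbb E\max_u\Big(\sqrt{2\beta}\,W(u)-\frac{\rho\sigma u^2}2\Big)=\mathfrak m\Big(\frac{4\beta^2}{\rho\sigma}\Big)^{1/3}.$$
The constant in Theorem 5.1(iii) is $\sigma\mathfrak c$.

### EC.2.2. Proof of the lower bound in Theorem 5.1(iii)

It suffices to consider policies with regret $O(n^{1/3})$ along a subsequence. Choose $t\ge n^2$ with $\mathbb E\mathcal L(t)/t\le\mathrm{Reg}_n+1$. Let $s$ be uniform on $[n,t-1]$, independently of the system. Fix $U$, and put $J=[s-U\delta,s+U\delta]$.

**Step 1: Charges dominate weights.** Take $w=U\delta$. An eviction at age at most $2\eta$ is charged at least $(1-o(1))\sigma$ times its weight, by (2) and (W1). An older eviction is charged at least $\theta(1-d(2\eta))=(1-o(1))2\sigma\eta$ and has weight at most $2\eta$. Hits are covered by (W2), and vacancy by $\theta\ge\sigma$. Units still resident at $t$ have total weight at most $\eta N$. Thus
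$$\mathrm{Reg}_n\ge(1-o(1))\,\sigma\,\mathbb EY_s(U\delta)-O(1). \tag{7}$$

**Step 2: The policy is close to the fluid rule.** An evicted unit with age above $\delta$ or value above $\theta+\delta$ is charged at least $c\delta$. Since $s$ is uniform, the expected mass of such evictions in $J$ is $O(n^{1/3})$. Any other eviction from $H_s$ in $J$ involves a cache with $|t_i-s|+|v_i-\theta|=O(\delta)$. These caches have expected mass $O(n\delta^2)$. Hence the expected mass evicted from $H_s$ in $J$ is $O(n^{1/3})$.

At time $s-U\delta$, let $B$ be the total size of the idle caches with $v\ge\theta$, and let $m$ be their missing mass. They all belong to $H_s$, so $\|e\|_1\le2m+|N-B|$. We have $\mathbb E|N-B|=O(\sqrt n)$.

Fix $\varepsilon>0$. Values below $\theta+\varepsilon$ contribute at most $C\varepsilon n$ to $\mathbb Em$. Higher values are evicted at average rate $O(n^{1/3}/\varepsilon)$, and each evicted unit then stays idle for expected time $d(a)\le1$. Therefore $\mathbb Em=o(n)$.

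Within $J$, a return sets a coordinate of $e$ to zero. The other changes to $e$ come from evictions in $H_s$ and from arrivals with $|v-\theta|\le\sigma U\delta$. These have expected mass $O(n^{1/3})$. So the hypothesis of Lemma EC.1 holds.

**Step 3: The remaining drift is linear.** Write
$$R_s=\sum_{\text{idle},\ v_i\ge\theta}b_ih(a_i)+\sum_ie_ih(a_i).$$
The first sum is $N+O(\sqrt n)$ in $L^1$. Since $h$ is bounded and Lipschitz, Step 2 bounds the expected total variation of the second sum on $J$ by $C\delta\cdot o(n)+O(n^{1/3})=o(n\delta)$. By (6), uniformly for $|u|\le U$,
$$\delta F_s(s+\delta u)=\delta M_s(s+\delta u)-\rho\sigma u^2/2+\zeta_nu+o_{\mathbb P}(1),$$
where $\zeta_n$ is determined at time $s-U\delta$.

Pass to a subsequence along which $\zeta_n$ converges in law on $[-\infty,\infty]$. Lemma EC.1, (5) and Fatou's lemma give
$$\liminf_n\,\delta\,\mathbb EY_s(U\delta)\ge\inf_{\zeta\in\mathbb R}\mathbb E\max_{|u|\le U}\Big(\sqrt{2\beta}\,W(u)-\frac{\rho\sigma u^2}2+\zeta u\Big).$$
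The expectation is convex and even in $\zeta$, so it is smallest at $\zeta=0$. Letting $U\to\infty$ in (7) yields $\liminf n^{-1/3}\mathrm{Reg}_n^*\ge\sigma\mathfrak c$. ∎

## EC.3. Increasing hazards: stability of the index policy

Throughout this section the policy is IDX.

**Lemma EC.2 (inclusion).** *Run capacities $N\le N'$ on the same arrivals and returns. At all times, $x\le x'$ and $\|x'-x\|_1\le N'-N$.*

**Proof.** Returns preserve both properties. At an arrival, let $z\le z'$ be the masses before eviction. Write $j\succ i$ if $j$ has higher priority than $i$; this order does not depend on capacity. Then
$$x_i=\min\Big\{z_i,\ \Big(N-\sum_{j\succ i}z_j\Big)^+\Big\}.$$
Because $\|z'-z\|_1\le N'-N$, both arguments of the minimum are at least as large in the larger system. Hence $x\le x'$. Finally, $\min(N',\|z'\|_1)-\min(N,\|z\|_1)\le N'-N$. ∎

In the next two lemmas the capacity is $N=nG'$ for any $G'\in(0,G]$, and $\theta$ solves $\Lambda(\theta)=G'$. Constants are uniform in $G'$; note that $\theta-v_{\min}$ is bounded below. Let $\ell=\sqrt n$. For a deterministic interval $J\subset[0,\infty)$ of length at most $2n$, let $J^-$ be $J$ with $3\ell$ removed from each end.

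**Lemma EC.3.** *There are constants $K\ge1$ and $\kappa,y_0>0$ with the following property. Suppose*
$$\max(K\varepsilon,n^{-1/3})\le y\le y_0,\qquad w\le\kappa y,\qquad ny^2w\ge n^{0.01}.$$
*Then w.o.p., if $|R-N|\le\varepsilon n$ on $J$, the following hold throughout $J^-$.*

*(a) $Q_{\theta-y/2}$ vanishes somewhere in every interval of length $w$, and $V\le Q_{\theta-y/2}\le Cnw$.*

*(b) Resident caches with $v\le\theta-y$ have age at most $w$ and index below $\theta-y/2$.*

*(c) Evicted mass has index below $\theta+y$ and age at most $Cy$. Idle caches with $v\ge\theta+y$ are fully resident.*

**Proof.** Take $K\ge8/\rho_{\min}$. By (2), we can choose $\kappa\le\rho_{\min}/(8\bar h)$ so that an index rises by less than $y/2$ up to age $2\kappa y$. Take $y_0$ small, and in particular below $\theta-v_{\min}$. All probabilities below are intersected with the event that $|R-N|\le\varepsilon n$ on $J$. Let $[t-\ell,t+1]\subset J$.

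**Step 1: High indices are not evicted.** IDX never evicts mass whose index exceeds that of the arriving cache, so we may assume $\theta+y\le v_{\max}$. Suppose mass with index at least $\theta+y$ is evicted at a time $r\in[t,t+\kappa y]$. Memory is then full of mass with index at least $\theta+y$.

An arrival in $(t-\kappa y,r]$ can be resident at $r$ only if $v\ge\theta+y/2$. It can have been hit by time $r$ only if $T\le2\kappa y$. Let $A^*$ count arriving mass with either property. Conservation of mass gives
$$A^*(t-\kappa y,r]\ge D(t-\kappa y,r].$$
The compound Poisson process $A^*$ has mean rate at most $N-n\rho_{\min}y/4$, whereas $R\ge N-n\rho_{\min}y/8$. So one of the two compensated processes oscillates by at least $cny^2$ on $[t-\kappa y,t+\kappa y]$. By (1), this has probability at most $Ce^{-cny^3}$.

**Step 2: Low indices are removed quickly.** Put $Q=Q_{\theta-y/2}$, and let $A$ count arriving mass with $v\ge\theta-y/2$. Indices do not fall, so $Q$ increases only at returns, and by at most the mass released. Any eviction of mass with index at least $\theta-y/2$ leaves $Q=0$.

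Suppose $Q>0$ on $[t,t+w]$. Let $r$ be the supremum of its zeros in $[t-\ell,t]$, or $t-\ell$ if there are none. Then
$$(A-D)(r,t+w]\le Q(r).$$
Here $Q(r)\le1$ in the first case and $Q(r)\le N$ in the second. With $u=t+w-r$, the compensator of the left side is at least $n\rho_{\min}yu/4$. In both cases this exceeds $2Q(r)$ for large $n$.

Apply (1) separately to each range $u\in[2^kw,2^{k+1}w)$. The probability that $Q>0$ on $[t,t+w]$ is at most $\sum_{k\ge0}2\exp(-cny^22^kw)$.

**Step 3: Combine the bounds.** Take a union bound over cells of length $\kappa y$ in Step 1 and cells of length $w/2$ in Step 2. Also, w.o.p., $D\le Cnw$ on every subinterval of $J$ of length $w$. This proves (a).

Since $T$ has an exponential tail, w.o.p. every cache idle during $J$ has $T\le\ell$. So Steps 1 and 2 cover the whole past of each cache idle during $J^-$. A resident cache with $v\le\theta-y$ keeps $Q$ positive up to age $\kappa y$, which proves (b).

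Step 1 gives (c), apart from the age bound. For $v\le\theta-y$, that bound follows from (b). Otherwise the index has risen by less than $2y$ at eviction, and (2) applies. ∎

**Lemma EC.4.** *There is $\varepsilon_0>0$ such that the following holds w.o.p. for each $\varepsilon\in[n^{-1/5},\varepsilon_0]$. If $|R-N|\le\varepsilon n$ on $J$, then on $(J^-)^-$,*
$$|R-N|\le Cn\varepsilon^2\log(1/\varepsilon)\le\varepsilon n/2.$$

**Proof. Step 1: Renewal estimates.** Consider the age process of a renewal process with hazard $h$. Let $\varphi_u(a)$ be its expected hazard at time $u$, starting from age $a$. Its stationary law is $S(a)\,da$, under which $h$ has mean one.

Choose $a^*$ with $h(a^*)>0$. Consider the event that the only renewal by time $a^*+1$ occurs after $a^*$. It shows that, from any starting age, the age at time $a^*+1$ has density at least $c$ on $[0,1]$. Doeblin's argument gives
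$$|\varphi_u(a)-1|\le Ce^{-cu}.$$
Next, $\|\varphi_{u+a}-\varphi_u\|_\infty\le\|\varphi_a-h\|_\infty\le Ca$. Conditioning on no renewal by time $a$ gives $|\varphi_{u+a}(0)-\varphi_u(a)|\le\bar h^2a$. Hence $u\mapsto\varphi_u(0)$ is Lipschitz, and $|\varphi_u(a)-\varphi_u(0)|\le Ca$.

**Step 2: Compare the memory with a renewal system.** Fix $t$, and for $r\le t$ put
$$\Psi(r)=\sum_i x_i(r)\,\varphi_{t-r}(r-t_i)+V(r)\,\varphi_{t-r}(0).$$
The backward equation says that $\varphi_{t-r}(r-t_i)$ has derivative $h(a_i)[\varphi_{t-r}(a_i)-\varphi_{t-r}(0)]$ in $r$. This drift exactly compensates the jumps of $\Psi$ at returns. Together they form a martingale $M$ to which (1) applies.

Arrivals leave $\Psi$ unchanged. Evicting a unit of age $a$ changes it by at most $Ca$, and the vacancy term has drift at most $CV$ in absolute value. Finally, $\Psi(t)=R(t)+h(0)V(t)$ and $\Psi(t-u)=N(1+O(e^{-cu}))$. Therefore
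$$|R(t)-N|\le C\Big(ne^{-cu}+V(t)+\int_{t-u}^tV+\sum_{\text{evicted in }(t-u,t]}a\Big)+|M(t)-M(t-u)|. \tag{8}$$

**Step 3: Bound each term.** Take $u=C\log(1/\varepsilon)$ with $e^{-cu}\le\varepsilon^2$. Apply Lemma EC.3 with $y=K\varepsilon$ and $w=\varepsilon^2$. Then $V\le Cn\varepsilon^2$.

Evictions with $v\le\theta-y$ have age at most $\varepsilon^2$, and w.o.p. mass at most $Cn$ per unit time. All other evictions have $|v-\theta|<y$ and age at most $C\varepsilon$, so w.o.p. they have mass at most $Cn\varepsilon$ per unit time. The sum in (8) is thus at most $Cn\varepsilon^2u$.

By (1), the martingale term exceeds $n\varepsilon^2$ with probability at most $2e^{-cn\varepsilon^4/u}$. This proves the claim on a time grid of mesh $\varepsilon^2$. Between grid points, arrivals, evictions, returns and aging change $R$ by at most $Cn\varepsilon^2$ w.o.p. ∎

**Lemma EC.5.** *For capacity $N=nG$ and any $t\ge n$, w.o.p. $|R-N|\le n^{0.61}$ throughout $[t-n/2,t+n/2]$.*

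**Proof.** Fix an integer $k\ge2(\bar h+1)G/\varepsilon_0$. Couple the systems with capacities $N_j=jN/k$ for $j=0,\dots,k$, and let $R^j$ be their return rates. By Lemma EC.2, at all times,
$$|R^{j+1}-N_{j+1}|\le|R^j-N_j|+\varepsilon_0n/2.$$
Start with the interval $[t-n,t+n]$, on which $R^0=N_0=0$.

Suppose $|R^j-N_j|\le n^{0.61}$ on some interval. Then $|R^{j+1}-N_{j+1}|\le\varepsilon_0n$ there. Apply Lemma EC.4 repeatedly, halving $\varepsilon$ until it lies in $[n^{-1/5},2n^{-1/5})$. One more application gives the bound $Cn^{3/5}\log n\le n^{0.61}$.

The whole induction uses $O(\log n)$ applications. They shorten the interval by $O(\sqrt n\log n)$ in total. ∎

## EC.4. Increasing hazards: the upper bound

Put $\Delta=n^{-0.3}$. By Lemma EC.5, we may apply Lemma EC.3 with $\varepsilon=n^{-0.39}$, once with $(y,w)=(\Delta,n^{-0.39})$ and once with $(y,w)=(\eta,n^{-0.7})$. For each $s\ge n$, w.o.p. throughout $[s-1,s+1]$, statements (a)–(c) hold for both pairs. In particular,
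$$Q_{\theta-\Delta/2}\le Cn^{0.61},\qquad V\le Q_{\theta-\eta/2}\le Cn^{0.3}. \tag{9}$$
We work on these events. Let $w^*=K'\Delta$ for a large constant $K'$, and write $Y_s=Y_s(w^*)$.

**Step 1: Weights dominate charges.** By (c), an eviction at time $r$ has age $O(\Delta)$ and satisfies $r-s_i\le w^*$. By (2) and (W1), its charge is $(1+o(1))\sigma$ times its weight.

Consider a hit at a time $r\ge s_i$. If $\theta-v_i>\sigma\eta$, its age would be at least $\eta$, contradicting (b). So by (W2) its charge is $\sigma$ times its weight.

The remaining hits at time $r$ involve caches outside $H_r$. Split them according to whether $\theta-v<\eta$. Their charge has compensator rate at most
$$\bar h\big(\eta P_r(r)+\theta\,Q_{\theta-\eta/2}(r)\big)\le C(\eta Y_r+n^{0.3}).$$
Vacancy is bounded by (9). Proposition 4.1 now gives
$$\mathrm{Reg}_n(\mathrm{IDX})\le(1+o(1))\,\sigma\sup_{s\ge n}\mathbb EY_s+O(n^{0.3}). \tag{10}$$

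**Step 2: IDX nearly attains equality in (5).** Every cache $j\notin H_s$ satisfies
$$v_j<\theta+\sigma(t_j-s). \tag{11}$$
By (a), $Q_{\theta-\Delta/2}(r_0)=0$ for some $r_0\in[s-w^*,s-w^*+\Delta]$. If $\sigma(K'-1)\ge1$, then by (11) a cache outside $H_s$ that is resident at $r_0$ has $v_j<\theta-\Delta$. By (b), its index is below $\theta-\Delta/2$, which is impossible. Hence $P_s(r_0)=0$.

Now suppose mass of $H_s$ is evicted at a time $r$ with $|r-s|\le w^*$. Memory is then full. The evicted cache has age $O(\Delta)$, and its value lies between $\theta+\sigma(t_i-s)$ and $\theta+\Delta$. By (3), its index is at least $\theta+\sigma(r-s)-C\Delta^2$. The same lower bound holds for every cache that remains resident.

Let $j\notin H_s$ be such a cache. Its age is $O(\Delta)$, by (b) if $v_j\le\theta-\Delta$ and by (11) otherwise. Its index bound and (11) then give $|v_j-\theta|=O(\Delta)$. Applying (3) again,
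$$|t_j-s|\le C\Delta,\qquad 0<\theta+\sigma(t_j-s)-v_j\le C\Delta^2.$$
The arrivals in this fixed strip have mass $O(n\Delta^3)=O(n^{0.1})$ w.o.p. Thus $P_s(r)\le Cn^{0.1}$ at every such eviction.

Let $r$ be the last eviction time of $H_s$ in $(r_0,s+w^*]$, or $r_0$ if there is none. By (4), $Y_s=P_s(r)+F_s(r)$. Therefore
$$Y_s\le\sup_{|r-s|\le w^*}F_s(r)+Cn^{0.1}. \tag{12}$$

**Step 3: Pass to the limit.** For $|r-s|\le w^*$, resident mass outside $H_s$ is of two kinds. Mass with $v\le\theta-\Delta$ totals at most $Cn^{0.61}$, by (b) and (9). By (11), the rest has $|t_j-s|+|v_j-\theta|=O(\Delta)$, and so totals $O(n\Delta^2)$ w.o.p. Hence $|R_s-N|\le Cn^{0.61}$, and the integral in (6) is $O(n^{0.31})=o(n^{1/3})$.

Idle caches with $v\ge\theta+C\Delta$ are fully resident and belong to $H_s$. Together with (9), this gives $\mathbb E\|e\|_1=O(n\Delta)$ on the window. So Lemma EC.1 applies to every deterministic sequence $s=s_n\ge n$.

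Doob's inequality gives $\mathbb E\sup_{|u|\le U}|\delta M_s(s+\delta u)|^2\le CU$. This provides uniform integrability on compact sets. On each dyadic range $2^kU\le|u|<2^{k+1}U$, the parabola in (6) is at least $c4^kU^2$ after scaling. Using $(x-z)^+\le x^2/z$, the region $|u|\ge U$ contributes at most
$$\sum_{k\ge0}\frac{C2^kU}{4^kU^2}\le\frac CU$$
to the expected scaled supremum in (12).

Letting $n\to\infty$ and then $U\to\infty$ gives $\limsup_n\delta\sup_{s\ge n}\mathbb EY_s\le\mathfrak c$. With (10), this completes the proof of Theorem 5.1(iii). ∎

## EC.5. Constant hazards

In regimes (C) and (D), reward accrues at expected rate $\mathbb E\sum_i x_iv_ih(a_i)=\int_0^\infty\mathbb EX_\gamma\,d\gamma$. Write $\overline{\mathbb E}$ for the time average of the expectation over $[0,t]$. We omit terms that vanish as $t\to\infty$, uniformly in $\gamma$. By (4.1), the regret is the limit superior in $t$ of
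$$\int_0^{v_{\max}h(0)}\big(\min\{n\mu(\gamma),N\}-\overline{\mathbb E}X_\gamma\big)\,d\gamma. \tag{13}$$
The integrand is nonnegative.

In (C), $h\equiv1$ and $\mu=\Lambda$. Fix $\gamma$, and put $Q=Q_\gamma$, $q=\overline{\mathbb E}Q$ and $z=n\Lambda(\gamma)-N$. The integrand of (13) is $\min(q,q+z)$. Among caches with $v\ge\gamma$, both the average eviction rate and the average missing mass equal $q+z$. Sums below run over these caches.

**Step 1: Upper bound.** Under IDX, such an arrival sends $Q$ to $(Q-b)^+$, and a return adds $x_i$. The drift of $Q^2$ is therefore at most
$$-2Q(z+Q)+n\beta(\gamma)+\sum x_i^2.$$
Its average is zero, and $\overline{\mathbb E}\sum x_i^2\le n\beta(\gamma)$. Jensen's inequality gives $q(q+z)\le n\beta(\gamma)$. So the integrand is at most $\min\{\sqrt n,\ n\beta(\gamma)/|z|\}$.

Since $z\sim n\rho(\theta-\gamma)$ as $\gamma\to\theta$, levels below $\theta$ contribute at most $(\beta/(2\rho)+o(1))\log n$. Levels in $[\theta,\theta+n^{-1/2}\log n]$ contribute $O(\log\log n)$. At higher levels, the eviction rate is at most $n\sup_t\mathbb P(B_\gamma(t)>N-1)$, which is $o(1)$ by Bernstein's inequality.

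**Step 2: Lower bound.** Consider any policy and $\gamma<\theta$. Put $k=\sqrt n$. Let $f(x)=x^2$ for $x\le k$, and $f(x)=2kx-k^2$ for $x>k$. For $x\ge0$ and $|y|\le1$,
$$f(x+y)-f(x)\ge2\min(x,k)\,y+y^2\,\mathbf 1\{x\le k-1\}.$$
Evictions can only increase $f(Q)$. After an arrival, $Q$ is at least $(Q-b)^+$, and
$$f\big((Q-b)^+\big)\ge f(Q-b)-(b-Q)^+.$$
The overflow $(b-Q)^+$ must be evicted, so its average rate is at most $q+z$. Averaging the drift of $f(Q)$ gives
$$2\,\overline{\mathbb E}\big[\min(Q,k)(z+Q)\big]\ge\overline{\mathbb E}\Big[\Big(n\beta(\gamma)+\sum x_i^2\Big)\mathbf 1\{Q\le k-1\}\Big]-(q+z).$$

The left side is at most $2q(z+k)$. Using $x_i^2\ge b_i^2-2(b_i-x_i)$ and Markov's inequality, the right side is at least $2n\beta(\gamma)-3(q+z)-Cnq/k$. Hence
$$q\ge\frac{n\beta(\gamma)-2z}{z+C\sqrt n}.$$
Integrating over $\gamma<\theta$ gives $(\beta/(2\rho)-o(1))\log n$. This proves Theorem 5.1(ii). ∎

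## EC.6. Decreasing hazards

In (D), caches with index at least $\theta/2$ have bounded age. Their indices therefore fall at speeds in some interval $[c_1,C_1]$ with $c_1>0$. For $\gamma\ge\theta/2$ and $t$ beyond a constant, $B_\gamma(t)$ is stationary with mean $n\mu(\gamma)$. Moreover,
$$-\mu'(\gamma)=\int_0^\infty\rho\Big(\frac{\gamma}{h(a)}\Big)\frac{S(a)}{h(a)}\,da,$$
where $\rho(\cdot)$ is extended by zero. This derivative is bounded for $\gamma\ge\theta/2$ and bounded away from zero near $\theta$.

**Step 1: Lower bound.** Every policy has $X_\gamma\le\min(B_\gamma,N)$. For $\gamma\in[\theta-n^{-1/2},\theta]$, the central limit theorem gives $\mathbb E(N-B_\gamma)^+\ge c\sqrt n$. So (13) is at least $c$.

**Step 2: IDX holds almost all of the highest-index mass.** Fix a large $t$, and put $\xi=n^{-1/4}$. Define
$$\bar B_\gamma=\sup_{u\ge0}B_{\gamma+c_1u}(t-u).$$
Only bounded $u$ matter. A cache with index at least $\gamma$ at time $t$ had index at least $\gamma+c_1u$ at time $t-u$, if it had arrived by then. Thus $\bar B_\gamma\le N$ implies $X_\gamma(t)=B_\gamma(t)$.

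Let $\gamma_j=\theta-\xi+j/n$ for $0\le j\le2n\xi$. We claim that w.o.p.
$$\bar B_{\gamma_{j-1}}\le B_{\gamma_j}(t)+n^{0.1}\qquad\text{for all }j\ge1. \tag{14}$$
For $0\le k\le Cn$, let $\mathcal S_k$ consist of the caches that are idle with index at least $\gamma_{j-1}+c_1k/n$ at some time in $[t-(k+1)/n,\ t-k/n]$. Then $\bar B_{\gamma_{j-1}}$ is at most the largest mass of any $\mathcal S_k$. The mean mass of $\mathcal S_k$ is at most
$$n\mu(\gamma_{j-1}+c_1k/n)+1\le n\mu(\gamma_j)-ck+C.$$

A cache counted in $B_{\gamma_j}(t)$ but not in $\mathcal S_k$ arrived after $t-k/n$. So the symmetric difference of the two sets has mean mass at most $2k+C$. By Bernstein's inequality, the mass of $\mathcal S_k$ exceeds $B_{\gamma_j}(t)+n^{0.1}$ with probability at most $e^{-c(k+n^{0.1})}$. A union bound proves (14).

W.o.p. we also have $B_{\gamma_0}(t)>N$, and $B_{\gamma_j}(t)\le N-n^{0.1}$ at the top grid level. So there is a first $j\ge1$ with $\bar B_{\gamma_j}\le N$. For this $j$, (14) gives $X_{\gamma_j}(t)=B_{\gamma_j}(t)>N-n^{0.1}$. Consequently, w.o.p. at time $t$,
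$$X_\gamma\ge\min(B_\gamma,N)-n^{0.1}\ \text{ for all }\gamma,\qquad X_\gamma=B_\gamma\ \text{ for }\gamma\ge\theta+\xi,\qquad Q_{\theta-\xi}\le n^{0.1}. \tag{15}$$

**Step 3: Vacant and low-index memory has bounded mean.** Put $w=n^{-1/2}$. For $r\in[t-w,t]$, define
$$\gamma(r)=\theta-\xi-C_1(r-t+w),\qquad \widetilde Q(r)=Q_{\gamma(r)}(r).$$
This level stays above $\theta-2\xi$, and no index crosses it from above. So $\widetilde Q$ increases only at returns, and any eviction at or above the level leaves $\widetilde Q=0$.

Let $\widetilde A$ count arriving mass with index at least $\theta$. Let $\widetilde D$ count the full sizes of all caches that return with index at least $\theta-2\xi$. Each is a compound Poisson process. A positive fraction of the arrivals counted by $\widetilde A$ stay idle until their index is below $\theta/2$. Hence, for large $n$, the mean rate of $\widetilde A$ exceeds that of $\widetilde D$ by at least $cn$.

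Considering the last zero of $\widetilde Q$ gives
$$\widetilde Q(t)\le1+\sup_{r\in[t-w,t]}(\widetilde D-\widetilde A)(r,t]+\Big(Q_{\theta-\xi}(t-w)+(\widetilde D-\widetilde A)(t-w,t]\Big)^+.$$
The last term is zero w.o.p., by (15) at time $t-w$ and by (1). For the supremum, reverse time and compare each process with a line whose slope is midway between the two mean rates. The exponential martingale bound shows that the supremum exceeds $x$ with probability at most $2e^{-cx}$. Thus $\mathbb EQ_{\theta-2\xi}(t)\le\mathbb E\widetilde Q(t)\le C$.

**Step 4: Integrate over levels.** By Step 3, levels below $\theta-2\xi$ contribute $O(1)$ to (13). At the other levels, (15) lets us replace $X_\gamma$ by $\min(B_\gamma,N)$, at total cost $O(\xi n^{0.1})+o(1)=o(1)$.

At those levels $|n\mu(\gamma)-N|\ge cn|\gamma-\theta|$ and $\mathbb E|B_\gamma-n\mu(\gamma)|^3\le Cn^{3/2}$. Therefore
$$\begin{aligned}\min\{n\mu(\gamma),N\}-\mathbb E\min(B_\gamma,N)&\le\mathbb E\big(|B_\gamma-n\mu(\gamma)|-|n\mu(\gamma)-N|\big)^+\\&\le C\min\Big\{\sqrt n,\ \frac1{\sqrt n\,(\gamma-\theta)^2}\Big\}.\end{aligned}$$
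The last expression has bounded integral in $\gamma$. This proves Theorem 5.1(i). ∎
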